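\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bfone}{{\bf 1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{An information-theoretic barrier at $\sqrt2-1$ for the\\ submodular secretary problem with large capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the secretary problem with a non-negative submodular objective when capacities are so large that no single candidate uses a noticeable share of them.
For linear objectives, large capacities make online selection almost as good as offline selection, and the same holds for monotone objectives under a cardinality constraint.
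We show that this fails for non-monotone objectives.
Under one knapsack constraint with arbitrarily small items, or under two cardinality constraints with arbitrarily large bounds, no algorithm has a competitive ratio above $\sqrt2-1\approx0.414$.
This holds with unlimited computation, and even for directed cut functions.
The previous bound was $0.497$, and polynomial-time offline algorithms achieve $0.464$.
We complement the bound with a $(1/\rme-o(1))$-competitive algorithm for any fixed number of packing constraints with large capacities.
\end{abstract}

\section{Introduction}
The classical secretary problem asks for the best of $n$ candidates who are interviewed in random order, each of whom must be hired or dismissed on the spot.
The optimal success probability tends to $1/\rme$~\citep{Dynkin63}.
The difficulty comes from having only one position.
When $k$ candidates may be hired and their values add up, one can obtain a $1-O(1/\sqrt k)$ fraction of the optimum~\citep{Kleinberg05}, and similar guarantees hold for packing constraints with large capacities~\citep{KRTV14}.

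In the \textit{submodular secretary problem} of \citet{BHZ13} and \citet{GRST10}, the hired set $S$ is worth $f(S)$ for a non-negative submodular function $f$, which can be evaluated on the candidates seen so far.
The function need not be monotone, so a new hire may lower the value of the group.
Cut functions, and objectives that penalize redundancy, behave in this way.

An algorithm is \textit{$\alpha$-competitive} if $\bbE[f(S)]\ge\alpha\,\OPT$ on every instance, where $\OPT$ is the largest value of a feasible set and the expectation is over the order and the coins of the algorithm.
We ask how large $\alpha$ can be when the capacities are large.
In this regime the loss of the classical problem disappears, and what remains is the cost of making irrevocable decisions about a non-monotone function.

\subsection{Related work}
For a cardinality constraint $k$ and non-monotone $f$, constant ratios were given in \citep{BHZ13,GRST10}.
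\citet{Fujii19} obtained $0.107$ by combining a secretary rule that hires each candidate with probability at most $1/\rme$ with a sampling lemma of \citet{BFNS14}.
\citet{ABHKM26} recently obtained $0.32337$ for every $k$, and $1/\rme+3.5\cdot10^{-6}$ for large $k$.
They also showed that no algorithm exceeds $0.497053$, even without a constraint.
To our knowledge, this is the best published upper bound for unrestricted algorithms under large capacities.
For partition matroids with \emph{unit} capacities they proved the bound $1/\rme-1/(2\rme^2)$, which rests on the hardness of the classical problem.
For monotone $f$ and $k\to\infty$ they showed that the optimal ratio is $1-1/\rme$, the same as that of polynomial-time offline algorithms.

For a fixed number of knapsack constraints, \citet{BHZ13} gave a constant ratio.
Monotone objectives under linear and budget constraints were studied by \citet{KT17} and \citet{KK26}.

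Without a constraint, the ratio $\sqrt2-1$ is achieved by a non-adaptive algorithm that examines marginal gains along a random order~\citep{NA26}, and this algorithm can be run online.
Offline, \citet{AD26} achieve $2\sqrt3-3-\eps\approx0.464$ with polynomially many queries under one matroid or a fixed number of knapsack constraints.
Offline upper bounds~\citep{OV11,FK26} lie above this value and apply only to algorithms that make few queries.

\subsection{Our result}
Our main result, Theorem~\ref{thm:main}, is that no algorithm is better than $(\sqrt2-1)$-competitive under large capacities.
The feasible sets in our instances are very simple: there are two kinds of candidates, and at most $k$ of one kind may be hired, where $k$ is arbitrarily large.
This is a knapsack constraint with small items, and also a partition matroid with two large capacities.
The objective is the cut function of an acyclic digraph, and every single candidate has negligible value.

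It follows that an online algorithm with unlimited computation is strictly weaker than an offline algorithm with polynomially many queries, however large the capacities are.
The bound $0.497053$ did not give such a separation.
Theorem~\ref{thm:alg} shows that our bound is not far from the truth.
For any fixed number of packing constraints, the optimal ratio for large capacities lies between $1/\rme\approx0.368$ and $\sqrt2-1\approx0.414$.

The proof turns the role of the selection probability in \citep{Fujii19} into an obstruction.
There, hiring each candidate with small probability is what protects the value of the other candidates.
In our instance an algorithm that hires a $u$-fraction of the \textit{seniors} collects at most $u-u^2/2$ of their value, and can then collect at most $1-u$ of the value of the \textit{juniors}.
The offline optimum collects almost all of both.
With weights $\lambda=1/\sqrt2$ and $1-\lambda$, the ratio is at most
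\begin{equation}\label{eq:max}
	\max_{u}\ \Big\{\lambda\Big(u-\frac{u^2}{2}\Big)+(1-\lambda)(1-u)\Big\}=1-\lambda+\frac{(2\lambda-1)^2}{2\lambda}=\sqrt2-1 .
\end{equation}

Several ingredients come from earlier work.
Levels of geometrically decreasing value that damage one another quadratically are from \citet{ABHKM26}.
We replace their eigenvalue estimate by a martingale argument in the spirit of the local repetition lemma~\citep{FKT17}.
They also use sparse groups that are complete only by chance, in their bound for monotone objectives, and credit this idea to Udwani and Wajc.
Elements that destroy the value of many small elements appear in the offline bounds of \citet{OV11}.
The new step is to attach random conflict sets to sparse groups.
Offline, a few complete groups fill the capacity, and their conflicts are cheap to avoid.
Online, the capacity has to be spread over so many groups that their conflicts cannot be avoided, even when all conflicts are known.
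Our algorithm uses exponential prices as in \citep{ABHKM26}, with a non-uniform spending schedule in place of their attenuation.

We do not determine the optimal ratio.
The upper bound also does not cover a single cardinality constraint on all candidates, since it needs the seniors not to compete with the juniors for capacity.

\section{Preliminaries}
Let $V$ be a set of $n$ elements and $f\colon2^V\to\mathbb{R}_{\ge0}$ a submodular function.
We write $f(v|S)=f(S\cup\{v\})-f(S)$.
Submodularity gives $f(S\cup A)-f(S)\le\sum_{v\in A}f(v|S)$, and together with non-negativity it gives $f(S\cup A)\le f(S)+f(A)$.
The \textit{cut function} of a weighted digraph maps $S$ to the total weight of the arcs with tail in $S$ and head outside $S$.
It is non-negative and submodular.

Under $\ell$ \textit{packing constraints}, each element $v$ has sizes $c_1(v),\dots,c_\ell(v)\ge0$, which are revealed when it arrives.
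A set $S$ is feasible if $c_j(S)=\sum_{v\in S}c_j(v)\le1$ for all $j$.
The case $\ell=1$ is a knapsack constraint.
An instance is \textit{$\gamma$-small} if all sizes are at most $\gamma$, and large capacities means $\gamma\to0$.

The algorithm knows $n$, may evaluate $f$ on sets of arrived elements, and has unlimited computation.
As in \citep{FNS11}, we let every element arrive at an independent uniform time in $[0,1]$.
An algorithm can create these times itself, by assigning $n$ sorted uniform numbers to the successive arrivals.

\section{The hard instance}
Fix $\eps\le1/20$ such that $1/\eps$ is an integer, and let $\lambda=1/\sqrt2$.
We use the constants
\begin{gather*}
	b=T=\frac1\eps,\qquad D=\frac1{\eps^3},\qquad L=b^D,\qquad M=\frac D\eps,\\
	r=\frac{M^L}{\eps^3},\qquad \eta=\frac\eps r,\qquad d=\Big\lceil\frac1{\eps^2}\ln\frac{2\rme\,\eta^{-r}}{\eps}\Big\rceil .
\end{gather*}
For an arbitrarily large integer $R\ge2/\eps$, we put
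\[
	k=rR,\qquad N=Rd/\eps,\qquad G=2R\eta^{-r}.
\]
The ground set consists of seniors, juniors and one \textit{sink}.
It is the same in every instance, and only the arcs are random.
All random choices below are independent.

\paragraph{Seniors.}
The set $H$ of seniors is divided into $L$ \textit{levels}, indexed by the strings $s\in[b]^D$.
The $i$th level in lexicographic order has $NM^{i-1}$ elements, each of weight $w_v=1/(LNM^{i-1})$.
Thus each level has weight $1/L$, and $w$ is a probability distribution on $H$.
Note that
\begin{equation}\label{eq:h}
	|H|\le NM^L=\eps^2kd .
\end{equation}
A senior $v$ of level $s$ has $D$ outgoing arcs, each of weight $\lambda w_v/D$.
If $s_j=b$, the $j$th arc goes to the sink.
Otherwise its head is obtained by choosing a uniformly random level with prefix $(s_1,\dots,s_{j-1},s_j+1)$, and then a uniformly random element of that level.
This level comes after $s$, so the head has weight at most $w_v/M$.

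\paragraph{Juniors.}
There are $G$ \textit{teams} of $r$ juniors each.
Every team has a list of $d$ \textit{rivals}, which are seniors drawn independently from $w$.
Every junior is \textit{active} with probability $\eta$.
An active junior has an arc of weight $(1-\lambda)/(kd)$ to each entry in the list of its team.
An inactive junior has no arcs.

\paragraph{Objective and constraint.}
The objective $f$ is the cut function of this digraph, which is acyclic.
A set is feasible if it contains at most $k$ juniors.
This is a partition matroid with two parts, of capacities $k$ and $|H|+1$.
It is also the knapsack constraint in which a junior has size $2/(2k+1)$ and every other element has size $1/((2k+1)(|H|+1))$.

\medskip
We first show that the offline optimum collects almost everything.

\begin{lemma}\label{lem:opt}
	We have $\bbE[\OPT]\ge1-3\eps$, and $\OPT\ge1/2$ on every instance.
\end{lemma}

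\begin{proof}
	Let $H_1$ be the set of seniors that are heads of arcs leaving seniors.
	Then $w(H_1)\le\sum_{v\in H}Dw_v/M=\eps$.
	All arcs leaving $H\setminus H_1$ are cut by this set, so $\OPT\ge\lambda(1-\eps)\ge1/2$.

	Call a team \textit{complete} if all its members are active.
	The number of complete teams is binomial with mean $G\eta^r=2R$.
	By Chebyshev's inequality it is at least $R$ with probability at least $1-2/R\ge1-\eps$.
	In that case take $R$ complete teams, and let $H_2$ be the set of their rivals.
	Then $w(H_2)\le Rd/N=\eps$.
	The $k$ members of these teams, together with $H\setminus(H_1\cup H_2)$, form a feasible set that cuts every arc leaving its elements.
	Its value is at least $(1-\lambda)+\lambda(1-2\eps)\ge1-2\eps$.
\end{proof}

The next lemma says that the rivals of many \emph{different} teams cannot be avoided.
For a team $g$ and a set $A\subseteq H$, let $\phi_g(A)$ be the fraction of the $d$ entries in the list of $g$ that belong to $A$.

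\begin{lemma}\label{lem:teams}
	With probability at least $1-\eps$, every set $\mathcal G$ of at most $k$ teams and every $A\subseteq H$ satisfy
	\[
		\sum_{g\in\mathcal G}\phi_g(A)\ge|\mathcal G|\,w(A)-\eps k .
	\]
\end{lemma}

\begin{proof}
	For fixed $\mathcal G$ and $A$, the quantity $d\sum_{g\in\mathcal G}\phi_g(A)$ is a sum of at most $kd$ independent indicators of mean $w(A)$.
	By Hoeffding's inequality, the claim fails for this pair with probability at most $\exp(-2\eps^2kd)$.
	By \eqref{eq:h}, there are at most $2^{|H|}\le\exp(\eps^2kd)$ choices of $A$.
	By the definition of $d$, the number of choices of $\mathcal G$ is at most
	\[
		(\rme G/k)^k\le(2\rme\,\eta^{-r})^k\le\eps^k\exp(\eps^2kd).
	\]
	A union bound completes the proof.
\end{proof}

\section{Analysis of the upper bound}
We give the algorithm more information than a value oracle does.
It knows the distribution of the instance.
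When an element arrives, the algorithm learns its name, its arrival time, and all arcs leaving it, including those whose heads have not arrived.
This determines $f$ on all sets of arrived elements.

Fix such an algorithm.
Let $S$ be its output, and let $u=w(S\cap H)$.
Write $f(S)=f_J(S)+f_H(S)$, where $f_J$ counts the arcs leaving juniors and $f_H$ the arcs leaving seniors.
Expectations are over the instance, the arrival times and the coins of the algorithm.

\begin{lemma}\label{lem:juniors}
	$\bbE[f_J(S)]\le(1-\lambda)\,\bbE[1-u]+3\eps$.
\end{lemma}

\begin{proof}
	The first active member of a team that the algorithm hires, if there is one, is called the \textit{leader} of that team.
	There are at most $k$ leaders.
	Let $Y$ be the number of hired active juniors who are not leaders.
	Each of them arrives after the leader of its team.
	Whether a junior $x$ is active is independent of the arrival times and of the execution before $x$ arrives.
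	Therefore
	\[
		\bbE[Y]\le\sum_{x}\eta\,\Pr(\text{the team of $x$ has a leader before $x$ arrives})\le\eta rk=\eps k .
	\]
	Let $\mathcal G$ be the set of teams that have a leader.
	The event of Lemma~\ref{lem:teams} concerns all pairs $(\mathcal G,A)$ at once, so when it holds we may apply it to $\mathcal G$ and $A=S\cap H$.
	This gives
	\[
		f_J(S)\le\frac{1-\lambda}{k}\Big(Y+\sum_{g\in\mathcal G}\big(1-\phi_g(S\cap H)\big)\Big)\le(1-\lambda)\Big(\frac Yk+1-u+\eps\Big).
	\]
	The event fails with probability at most $\eps$, and $f_J(S)\le1$ always.
\end{proof}

We turn to the seniors.
A senior who is hired early may be the head of an arc whose tail has not arrived yet.
The algorithm could try to limit this damage by hiring from the heavier levels first.
The following deterministic lemma shows that it cannot do so at most scales of the level structure.
For $x,y\in\mathbb{R}^T$, define the bilinear form
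\[
	B(x,y)=\sum_{1\le a<a'\le T}x_ay_{a'} .
\]

\begin{lemma}\label{lem:scales}
	For each $s\in[b]^D$, let $y_s\in\mathbb{R}^T_{\ge0}$ satisfy $\|y_s\|_1\le1$.
	For a prefix $p$, let $y_p$ be the average of $y_s$ over the strings $s$ that extend $p$.
	Let $\bbE_s$ denote the average over a uniformly random $s$, and put $\bar u=\bbE_s\|y_s\|_1$ and $Q=\bbE_s\|y_s\|_2^2$.
	Then
	\[
		\frac1D\sum_{j=1}^D\bbE_s\Big[\bfone_{s_j<b}\,B\big(y_{(s_1,\dots,s_{j-1},s_j+1)},\,y_s\big)\Big]\ge\frac{\bar u^2-Q}{2}-3\eps ,
	\]
	where the term in brackets is $0$ if $s_j=b$.
\end{lemma}

\begin{proof}
	Let $z_j=y_{(s_1,\dots,s_j)}$.
	The sequence $z_0,\dots,z_D$ is a martingale, so its increments are orthogonal and $\sum_j\bbE_s\|z_j-z_{j-1}\|_2^2\le Q\le1$.
	By the Cauchy--Schwarz inequality,
	\begin{equation}\label{eq:incr}
		\frac1D\sum_{j=1}^D\bbE_s\|z_j-z_{j-1}\|_1\le\sqrt{T/D}=\eps .
	\end{equation}
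	Let $x_j=y_{(s_1,\dots,s_{j-1},s_j+1)}$, where now $b+1$ is read as $1$.
	Given $s_1,\dots,s_{j-1}$, the vectors $x_j$ and $z_j$ have the same distribution.
	The values of $B$ that occur lie in $[0,1]$, so the $j$th term of the sum in the lemma is at least
	\[
		\bbE_s[B(x_j,y_s)]-\frac1b=\bbE_s[B(x_j,z_j)]-\eps .
	\]
	Since $|B(x,y)|\le\|x\|_1\|y\|_1$, we have
	\[
		B(x_j,z_j)\ge B(z_{j-1},z_{j-1})-\|x_j-z_{j-1}\|_1-\|z_j-z_{j-1}\|_1 .
	\]
	Finally, $B(z,z)=(\|z\|_1^2-\|z\|_2^2)/2$ for $z\ge0$, and Jensen's inequality gives $\bbE_s\|z_{j-1}\|_1^2\ge\bar u^2$ and $\bbE_s\|z_{j-1}\|_2^2\le Q$.
	Averaging over $j$ and applying \eqref{eq:incr} to both error terms proves the claim.
\end{proof}

\begin{lemma}\label{lem:seniors}
	$\bbE[f_H(S)]\le\lambda\,\bbE[u-u^2/2]+5\eps$.
\end{lemma}

\begin{proof}
	Divide $[0,1]$ into $T$ windows of equal length.
	For a level $s$, let the $a$th coordinate of $y_s$ be the fraction of the level that is hired in window $a$.
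	In the notation of Lemma~\ref{lem:scales}, $\bar u=u$.
	A coordinate of $y_s$ is at most the fraction of the level that arrives in that window, and this fraction has second moment at most $1/T^2+1/(TN)$.
	Hence $\bbE[Q]\le1/T+1/N\le2\eps$.

	For a senior $v$, let $S_v$ be the set of seniors hired in the windows before the window of $v$.
	Let $X_v$ be the fraction of the $D$ arcs of $v$ whose heads lie in $S_v$.
	Then
	\begin{equation}\label{eq:fh}
		f_H(S)\le\lambda\Big(u-\sum_{v\in H}w_v\bfone_{v\in S}X_v\Big).
	\end{equation}
	Condition on all randomness except the heads of the arcs of $v$.
	This determines $S_v$, because those arcs are revealed only when $v$ arrives.
	Under this conditioning, $X_v$ is an average of $D$ independent indicators.
	If $v$ has level $s$ and arrives in window $a'$, the conditional mean of $X_v$ is
	\[
		\mu_v=\frac1D\sum_{j:\,s_j<b}\ \sum_{a<a'}\big(y_{(s_1,\dots,s_{j-1},s_j+1)}\big)_a .
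	\]
	The decision on $v$ may depend on $X_v$, but $\bbE|X_v-\mu_v|\le1/(2\sqrt D)\le\eps$.
	So replacing every $X_v$ by $\mu_v$ changes the expectation of the sum in \eqref{eq:fh} by at most $\eps$.

	The sum $\sum_vw_v\bfone_{v\in S}\,\mu_v$ is exactly the left-hand side of Lemma~\ref{lem:scales}.
	That lemma holds for every outcome, so
	\[
		\bbE\Big[\sum_{v\in H}w_v\bfone_{v\in S}X_v\Big]\ge\frac{\bbE[u^2]-\bbE[Q]}{2}-4\eps\ge\frac{\bbE[u^2]}{2}-5\eps .\qedhere
	\]
\end{proof}

\begin{theorem}\label{thm:main}
	For every $\alpha>\sqrt2-1$ and every $\gamma>0$, no algorithm is $\alpha$-competitive for the submodular secretary problem on $\gamma$-small instances with one knapsack constraint.
	The same holds for partition matroids with two parts whose capacities are at least $1/\gamma$.
	Both statements remain true if $f$ is the cut function of an acyclic digraph and $f(\{v\})\le\gamma\,\OPT$ for all $v$.
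\end{theorem}

\begin{proof}
	By Lemmas~\ref{lem:juniors} and~\ref{lem:seniors} and by \eqref{eq:max}, every algorithm satisfies
	\[
		\bbE[f(S)]\le\bbE\Big[\lambda\Big(u-\frac{u^2}{2}\Big)+(1-\lambda)(1-u)\Big]+8\eps\le\sqrt2-1+8\eps .
	\]
	By Lemma~\ref{lem:opt}, an $\alpha$-competitive algorithm satisfies $\bbE[f(S)]\ge\alpha(1-3\eps)$.
	These inequalities contradict each other if $\eps$ is small enough.
	With $\eps$ fixed, we let $R$ be large.
	Both capacities are at least $R$, all knapsack sizes and all singleton values are at most $1/R$, and $\OPT\ge1/2$.
\end{proof}

\section{Algorithm and analysis}
We now give an algorithm for $\ell$ packing constraints.
Fix $\delta\in(0,1/24]$.
Put $\kappa=\gamma^{-1/2}$, and let $\gamma$ be so small that
\begin{equation}\label{eq:gamma}
	\kappa\ge\frac{3\ell}{\delta},\qquad 2\ell\gamma\le\delta^3,\qquad(\lceil\delta^{-2}\rceil+2)\gamma\le\frac\delta4,\qquad\rme^{\kappa\delta/2}\ge\frac{16}{\delta^3}.
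\end{equation}
For a time $t$ we write $\tau=\tau(t)=-\ln(1-t)$.
The algorithm stops at the time $t^*$ with $\tau(t^*)=1-12\delta$, which is slightly before $1-1/\rme$.
It tries to spend each capacity according to the schedule
\[
	m(t)=(1+3\delta)\int_0^t\big(2-\tau(t')\big)\,\rmd t'=(1+3\delta)\big(1-(1-\tau)\rme^{-\tau}\big).
\]
We have $m(t^*)\le(1+3\delta)(1-4\delta)\le1-\delta$.
The details are in Algorithm~\ref{alg:price}.
Apart from one offline optimization, which only sets the scale of the prices, it uses one marginal gain per arrival.

\begin{algorithm}[t]
	\caption{Scheduled prices}\label{alg:price}
	\begin{algorithmic}[1]
	\STATE Reject the first $\mathrm{Bin}(n,\delta)$ elements, and call this set $P$.
	\STATE Let $Z$ be the largest value of a feasible subset of $P$, and let $S\gets\emptyset$.
	\STATE Give the remaining elements independent uniform arrival times in $[0,1]$.
	\FOR{each element $v$ that arrives at a time $t\le t^*$}
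		\STATE Let $\theta_j=Z\exp\big(\kappa\,(c_j(S)-m(t))\big)$ for each $j$, and let $\pi(v)=\sum_j\theta_jc_j(v)$.
		\IF{$f(v|S)>\pi(v)$ and $S\cup\{v\}$ is feasible}
			\STATE $S\gets S\cup\{v\}$.
		\ENDIF
	\ENDFOR
	\STATE \textbf{return} $S$.
	\end{algorithmic}
\end{algorithm}

Let $K$ consist of the $\min\{n,\lceil\delta^{-2}\rceil\}$ elements with the largest values $f(\{v\})$.
Call the sample $P$ \textit{good} if $f(I)-f(\emptyset)\le4Z/\delta^2$ for every feasible set $I$ disjoint from $K$.

\begin{lemma}\label{lem:good}
	The sample is good with probability at least $1-2\delta$.
	If it is good, the feasibility test of Algorithm~\ref{alg:price} never fails.
\end{lemma}

\begin{proof}
	The first claim is trivial if $K=V$, so assume $K\ne V$.
	Let $\beta=\min_{v\in K}f(\{v\})$.
	With probability at least $1-\rme^{-1/\delta}\ge1-\delta$ the sample meets $K$, and then $Z\ge\beta$.
	Let $I^*$ be a best feasible set disjoint from $K$, and put $F=f(I^*)-f(\emptyset)$.
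	If $F\le4\beta/\delta^2$, we are done.
	Otherwise, order $I^*$ and let $a_v$ be the marginal gain of $v$ with respect to its predecessors.
	These numbers sum to $F$, and they lie in $[0,\beta]$ by optimality and submodularity.
	Submodularity also gives $Z\ge\sum_{v\in I^*\cap P}a_v$.
	This sum has mean $\delta F$ and variance at most $\delta\beta F$.
	Hence $Z\ge\delta F/2$, except with probability $4\beta/(\delta F)\le\delta$.

	For the second claim, it suffices to show that $c_j(S)$ never exceeds $1-\gamma$.
	Suppose that it does.
	Let $I$ be the set of elements outside $K$ that are hired when $c_j(S)\ge1-\delta/2$.
	By \eqref{eq:gamma}, $c_j(I)\ge\delta/2-(|K|+2)\gamma\ge\delta/4$.
	Each $v\in I$ is hired with marginal gain greater than $Z\rme^{\kappa\delta/2}c_j(v)$, because $m(t)\le1-\delta$.
	By submodularity, $f(I)-f(\emptyset)>Z\rme^{\kappa\delta/2}\delta/4\ge4Z/\delta^2$, so the sample is not good.
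\end{proof}

We regard $S$, $\theta_j$ and $\pi$ as functions of time.
Let $\Pi_j(t)$ be the sum of $\rme^{\tau}\theta_jc_j(v)$ over the elements $v$ hired up to time $t$, with $\tau$ and $\theta_j$ evaluated just before each hire.

\begin{lemma}\label{lem:revenue}
	In every execution, for every $j$ and every $\sigma\le t^*$,
	\[
		\Pi_j(\sigma)\ge(1+\delta)\int_0^\sigma(2-\tau)\,\rme^\tau\theta_j\,\rmd t-\frac Z\kappa .
	\]
\end{lemma}

\begin{proof}
	The quantity $\rme^\tau\theta_j$ starts at $Z$ and is non-negative.
	Since $\kappa c_j(v)\le1/\kappa\le1$, hiring $v$ increases it by at most $(\kappa+1)\,\rme^\tau\theta_jc_j(v)$.
	Between hires its derivative is $\rme^\tau\theta_j(\rme^\tau-\kappa m'(t))$.
	Using $\rme^\tau\le\rme(2-\tau)$, we obtain
	\[
		0\le Z+(\kappa+1)\,\Pi_j(\sigma)-\big(\kappa(1+3\delta)-\rme\big)\int_0^\sigma(2-\tau)\,\rme^\tau\theta_j\,\rmd t .
	\]
	The claim follows because $\kappa\ge3/\delta$ implies $\kappa(1+3\delta)-\rme\ge(1+\delta)(\kappa+1)$.
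\end{proof}

\begin{theorem}\label{thm:alg}
	Under \eqref{eq:gamma}, Algorithm~\ref{alg:price} is $(1/\rme-30\delta)$-competitive on $\gamma$-small instances with $\ell$ packing constraints, for every non-negative submodular objective.
\end{theorem}

\begin{proof}
	Let $O$ be an optimal set, and condition on a good sample $P$.
	Let $O_t$ be the set of elements of $O\setminus P$ that arrive after time $t$.
	Put $z=f(S)$ and $W=f(S\cup O_t)$, and note that $z\le\OPT$ and $W\le2\,\OPT$.
	We follow the potential
	\[
		\Phi_t=\rme^\tau\big(z+(1-\tau)W\big),\qquad\Phi_0\ge f(O\setminus P).
	\]
	Given the past, each remaining element arrives at rate $1$ per unit of $\tau$.
	Let $A$ be the set of remaining elements $v$ with $f(v|S)>\pi(v)$.
	By Lemma~\ref{lem:good}, these are exactly the elements that would be hired if they arrived now.
	We write $\pi(X)=\sum_{v\in X}\pi(v)$.

	The drift of $z$ per unit of $\tau$ is
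	\[
		\sum_{v\in A\setminus O}f(v|S)+\sum_{v\in O_t}f(v|S)-\sum_{v\in O_t\setminus A}f(v|S)\ \ge\ \pi(A\setminus O)+(W-z)-\pi(O_t\setminus A).
	\]
	The value $W$ changes only when an element outside $O$ is hired or an element of $O_t$ is rejected.
	Its drift is
	\[
		\sum_{v\in A\setminus O}f(v|S\cup O_t)-\sum_{v\in O_t\setminus A}f\big(v\big|S\cup(O_t\setminus\{v\})\big)\ \ge\ -W-\pi(O_t\setminus A),
	\]
	since the first sum is at least $f(S\cup O_t\cup A)-W\ge-W$.
	The explicit dependence of $\Phi$ on $\tau$ contributes $\rme^\tau(z-\tau W)$.
	When we add the three contributions, the terms in $z$ and $W$ cancel, and the drift of $\Phi$ is at least
	\[
		\rme^\tau\big(\pi(A\setminus O)-(2-\tau)\,\pi(O_t\setminus A)\big)\ \ge\ \rme^\tau\big(\pi(A)-(2-\tau)\,\pi(O_t)\big).
	\]
	Here $\rme^\tau\pi(A)$ is the drift of $\sum_j\Pi_j$.
	Since $\rmd\tau=\rmd t/(1-t)$, every stopping time $\sigma\le t^*$ satisfies
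	\begin{equation}\label{eq:stop}
		\bbE[\Phi_\sigma]\ge\Phi_0+\sum_{j=1}^\ell\bbE\Big[\Pi_j(\sigma)-\int_0^\sigma(2-\tau)\,\rme^\tau\theta_j\,\frac{c_j(O_t)}{1-t}\,\rmd t\Big].
	\end{equation}

	Each process $c_j(O_t)/(1-t)$ is a martingale.
	It starts at a value at most $1$, and its variance at time $t^*$ is at most $\gamma t^*/(1-t^*)\le2\gamma$.
	Let $\sigma$ be the first time at which one of these processes exceeds $1+\delta$, or $t^*$ if that is earlier.
	By Kolmogorov's inequality, $\Pr(\sigma<t^*)\le2\ell\gamma/\delta^2\le\delta$.
	By \eqref{eq:stop} and Lemma~\ref{lem:revenue},
	\[
		\bbE[\Phi_\sigma]\ge f(O\setminus P)-\ell Z/\kappa\ge f(O\setminus P)-\delta\,\OPT .
	\]
	We always have $\Phi_\sigma\le3\rme\,\OPT$.
	If $\sigma=t^*$, then $\Phi_\sigma\le\rme\,(f(S)+24\delta\,\OPT)$, where $S$ is the output.
	Therefore
	\[
		\bbE[f(S)\mid P]\ge\frac1\rme f(O\setminus P)-28\delta\,\OPT
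	\]
	for every good $P$.
	Finally, $\bbE[f(O\setminus P)]\ge(1-\delta)\,\OPT$ by \citep[Lemma 2.2]{FMV11}, and samples that are not good contribute at most $2\delta\,\OPT$ to this expectation.
	Hence $\bbE[f(S)]\ge\big((1-3\delta)/\rme-28\delta\big)\OPT\ge(1/\rme-30\delta)\,\OPT$.
\end{proof}

\end{document}
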